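\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Ke}{\mathcal K_{\exp}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\ri}{\operatorname{ri}}

\title{A Short Proof of Curvature Consistency in\\
Nonlinear Exponential Cone Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A nonlinear exponential cone constraint can be written as a smooth equation
in slack variables. Li and Fukuda recently proved that the second derivative
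of their slack mapping yields exactly the sigma term of the conic problem.
Their proof evaluates the two quantities separately, using formulas for the
normal cones and second-order tangent sets on six subsets of the cone.
We prove the same theorem with neither these formulas nor the subdivision.
A normal vector can be continued along a suitable slack curve, and the
identity then follows from one Taylor expansion, for any number of cone
blocks. The second-order tangent sets involved are obtained as a consequence.
We also give short, self-contained proofs of the accompanying theorems on
multiplier recovery and second-order optimality conditions.
\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Exponential cone, slack variables, sigma term, second-order tangent set,
supporting hyperplane.

\medskip
\noindent\textbf{MSC codes.} 90C30, 90C46, 49J52.

\section{Introduction}

The exponential cone is the closed convex cone
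\[
\Ke\coloneqq\{y\in\R^3\colon y_3>0,\ y_2\geq y_3e^{y_1/y_3}\}
\cup\{(y_1,y_2,0)\colon y_1\leq0,\ y_2\geq0\}.
\]
Given $p\geq1$, put $K\coloneqq\Ke^p$. For $C^2$ mappings
$f\colon\R^n\to\R$ and $g\colon\R^n\to\R^{3p}$, the associated nonlinear
exponential cone optimization problem is
\begin{equation}
\underset{x}{\operatorname{minimize}}\quad f(x)
\qquad\text{subject to}\quad g(x)\in K.
\tag{NECO}
\end{equation}
Its second-order optimality conditions contain the sigma term, which is the
support function of a second-order tangent set of $K$; see~\cite{BS} for the
general theory. Terms of this kind go back to Kawasaki~\cite{Kawasaki}, who
explained them as an envelope effect of infinitely many inequalities.

Slack variables offer another way to reach this term. Fukuda and
Fukushima~\cite{FF} related it to the Hessian of a squared-slack problem for
second-order cones, and Louren\c{c}o, Fukuda, and Fukushima~\cite{LFF} did so
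for the semidefinite cone. For matrix factorizations, Ding and
Wright~\cite[Lemmas~2.1--2.2]{DW} bounded the slack term by the explicit
semidefinite curvature term and found a slack direction attaining the bound.
Levin, Kileel, and Boumal~\cite{LKB} developed a general theory of optimality
conditions under smooth parameterizations.

For the exponential cone, Li and Fukuda~\cite{LF} introduced the mapping
\begin{equation}\label{eq:Phi}
\Phi(a,b,c,r)\coloneqq a^2(r,e^r,1)+(-b^2,c^2,0),
\end{equation}
its blockwise version $\Phi_p\colon\R^{4p}\to\R^{3p}$, and the reformulation
\begin{equation}
\underset{x,\,z}{\operatorname{minimize}}\quad f(x)
\qquad\text{subject to}\quad g(x)-\Phi_p(z)=0.
\tag{RNLP}
\end{equation}
Their central result, \emph{exact curvature consistency}
\cite[Theorem~6.6]{LF}, identifies the sigma term with a supremum of the
slack quadratic term. Its proof starts from tables of normal cones and
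preimages on six subsets of $\Ke$, and imports six formulas for second-order
tangent sets from Xu's thesis~\cite[Theorem~5.6]{Xu}. Both sides of the
identity are then computed case by case for one block
\cite[Proposition~6.5]{LF}, and a further argument passes to products.
We know of no other proof.

The present paper contributes the following.
\begin{enumerate}
\item \emph{Curvature consistency without case analysis.}
We prove the full identity without evaluating either side. Along a suitable
curve $t\mapsto\Phi_p(z+tw)$, a normal vector at $t=0$ extends to a continuous
family of normal vectors. The corresponding supporting hyperplanes show that
this curve attains the sigma term. The only facts about the cone that we need
are its convexity and the surjectivity of~$\Phi$.

\item \emph{Second-order tangent sets as a consequence.}
The same argument gives one formula for all the second-order tangent sets
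that the earlier proof takes as input.

\item \emph{Multiplier recovery and transfer of optimality conditions.}
The scalar identity behind our proof also gives the other principal results
of Li and Fukuda \cite[Proposition~5.7 and Theorems~5.9, 6.9, 6.13]{LF}.
We reuse several of their test vectors, but need neither Xu's formulas nor
the tangent-cone representation in \cite[Lemma~5.6]{LF}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:curv}
contains the whole proof of the main theorem. Sections~\ref{sec:recovery}
and~\ref{sec:conditions} treat the accompanying results, on which that proof
does not depend. Section~\ref{sec:conclusion} closes with some comments.

\section{Preliminaries}\label{sec:prelim}

\subsection{The cone and its parameterization}

Let $K^\circ\coloneqq\{\lambda\colon\inner{\lambda}{u}\leq0\ \forall u\in K\}$.
As for every closed convex cone, the normal and tangent cones at $y\in K$ are
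\begin{align*}
N_K(y)&=\{\lambda\colon\inner{\lambda}{u-y}\leq0\ \forall u\in K\}
=K^\circ\cap y^\perp,\\
T_K(y)&=\operatorname{cl}\{\alpha(u-y)\colon\alpha\geq0,\ u\in K\}
=N_K(y)^\circ,
\end{align*}
and $N_K(y)$ is the product of the normal cones of the blocks.
For $v\in T_K(y)$, the second-order tangent set is the closed set
\[
T_K^2(y,v)\coloneqq
\{\eta\colon\exists\,t_k\downarrow0,\ \eta^k\to\eta
\text{ with }y+t_kv+\tfrac12t_k^2\eta^k\in K\}.
\]
We write $\sigma(\lambda,T)\coloneqq\sup_{\eta\in T}\inner{\lambda}{\eta}$.
Within one block, slack vectors are denoted by $z=(a,b,c,r)$ and slack
directions by $w=(w_a,w_b,w_c,w_r)$.

As observed in~\cite{LF}, one has $\Phi(\R^4)=\Ke$. Indeed, both summands
in~\eqref{eq:Phi} lie in the convex cone $\Ke$. Conversely, $y\in\Ke$ is the
image of $(0,\sqrt{-y_1},\sqrt{y_2},0)$ if $y_3=0$, and of
$(\sqrt{y_3},0,(y_2-y_3e^{y_1/y_3})^{1/2},y_1/y_3)$ if $y_3>0$.

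\subsection{Second-order expressions}

Let $L(x,\lambda)\coloneqq f(x)+\inner{\lambda}{g(x)}$, and suppose that
$g(\bar x)=\Phi_p(\bar z)$. The linearized constraint of RNLP determines the sets
\[
\mathcal W(d)\coloneqq\{w\in\R^{4p}\colon D\Phi_p(\bar z)w=Dg(\bar x)d\},
\qquad
\mathcal S\coloneqq\{d\in\R^n\colon\mathcal W(d)\neq\emptyset\}.
\]
The second of these is called $\mathcal S_{\Phi_p}(\bar x)$ in~\cite{LF}.
The second-order expressions of NECO and RNLP are, respectively,
\begin{align*}
\Theta_\lambda(d)&\coloneqq d^\top\nabla^2_{xx}L(\bar x,\lambda)d
-\sigma\bigl(\lambda,T_K^2(g(\bar x),Dg(\bar x)d)\bigr),\\
Q_\lambda(d,w)&\coloneqq d^\top\nabla^2_{xx}L(\bar x,\lambda)d
-\inner{\lambda}{D^2\Phi_p(\bar z)[w,w]}.
\end{align*}

\section{Exact curvature consistency}\label{sec:curv}

\subsection{Normal vectors along a slack curve}

For $\lambda\in\R^3$ and $r,s\in\R$, set
\[
h_\lambda(r)\coloneqq\lambda_1r+\lambda_2e^r+\lambda_3,
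\qquad
\lambda[s]\coloneqq(\lambda_1,\ e^{-s}\lambda_2,\ \lambda_3-s\lambda_1).
\]
Since $h_{\lambda[s]}(r+s)=h_\lambda(r)$, definition~\eqref{eq:Phi} gives
\begin{equation}\label{eq:key}
\inner{\lambda[s]}{\Phi(a,b,c,r+s)}
=h_\lambda(r)\,a^2-\lambda_1b^2+e^{-s}\lambda_2c^2.
\end{equation}
We apply this identity along slack directions of the following kind.

\begin{definition}
A direction $w\in\R^{4p}$ is \emph{adapted} to $z\in\R^{4p}$ if, in every
block, $w_a=0$ when $a=0$, $w_b=0$ when $b=0$, and $w_c=0$ when $c=0$.
\end{definition}

The variables $a,b,c$ enter $\Phi$ only through their squares, so when one of
them is zero, the corresponding column of $D\Phi$ is zero. Hence any $w$ can
be made adapted, by setting the relevant entries to zero, without changing
$D\Phi_p(z)w$.

\begin{lemma}\label{lem:normal}
Let $\lambda\in N_K(\Phi_p(z))$, and let $w$ be adapted to $z$. Then there is
a continuous curve $\lambda(\cdot)$ with $\lambda(0)=\lambda$ and
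$\lambda(t)\in N_K(\Phi_p(z+tw))$ for all $t\in\R$.
\end{lemma}

\begin{proof}
The claim is blockwise, so let $p=1$. Take
$\lambda(t)\coloneqq\lambda[tw_r]$.
Pairing $\lambda\in K^\circ$ with the cone points $(\rho,e^\rho,1)$,
$(-1,0,0)$, and $(0,1,0)$ shows that
\begin{equation}\label{eq:signs}
h_\lambda(\rho)\leq0\quad\forall\rho\in\R,
\qquad\lambda_1\geq0,\qquad\lambda_2\leq0.
\end{equation}
Thus the three terms on the right of~\eqref{eq:key} are nonpositive for all
values of the variables. As $\Phi$ is onto $K$, it follows that
$\lambda(t)\in K^\circ$.

At the given point $z=(a,b,c,r)$ and $s=0$, these terms add up to
$\inner{\lambda}{\Phi(z)}=0$, so
$h_\lambda(r)a^2=\lambda_1b^2=\lambda_2c^2=0$. By~\eqref{eq:key} again,
\[
\inner{\lambda(t)}{\Phi(z+tw)}
=h_\lambda(r)(a+tw_a)^2-\lambda_1(b+tw_b)^2+e^{-tw_r}\lambda_2(c+tw_c)^2.
\]
The first term vanishes because either $h_\lambda(r)=0$ or $a=w_a=0$, and the
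other two vanish for the same reason. Therefore
$\lambda(t)\in K^\circ\cap\Phi(z+tw)^\perp$.
\end{proof}

\subsection{The curvature identity}

The next statement is \cite[Theorem~6.6]{LF}, together with a description of
directions that attain the extrema.

\begin{theorem}[Exact curvature consistency]\label{thm:main}
Let $g(\bar x)=\Phi_p(\bar z)$, $\lambda\in N_K(g(\bar x))$, and
$d\in\mathcal S$. Then
\begin{equation}\label{eq:main}
\max_{w\in\mathcal W(d)}\inner{\lambda}{D^2\Phi_p(\bar z)[w,w]}
=\sigma\bigl(\lambda,T_K^2(g(\bar x),Dg(\bar x)d)\bigr),
\end{equation}
and hence $\min_{w\in\mathcal W(d)}Q_\lambda(d,w)=\Theta_\lambda(d)$.
Every $w\in\mathcal W(d)$ adapted to $\bar z$ attains both extrema.
\end{theorem}

\begin{proof}
Put $y\coloneqq g(\bar x)$ and $v\coloneqq Dg(\bar x)d$. For any
$w\in\mathcal W(d)$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
K\ni\Phi_p(\bar z+tw)=y+tv+\tfrac12t^2\xi_w+o(t^2),
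\qquad\xi_w\coloneqq D^2\Phi_p(\bar z)[w,w].
\end{equation}
So $v\in T_K(y)$ and $\xi_w\in T_K^2(y,v)$, which gives
$\inner{\lambda}{\xi_w}\leq\sigma(\lambda,T_K^2(y,v))$.

Now let $w\in\mathcal W(d)$ be adapted to $\bar z$; we saw above that such a
direction exists. Let $\lambda(\cdot)$ be given by Lemma~\ref{lem:normal}.
For $\eta\in T_K^2(y,v)$, choose $t_k\downarrow0$ and $\eta^k\to\eta$ with
$y^k\coloneqq y+t_kv+\frac12t_k^2\eta^k\in K$. Since $\lambda(t_k)$ is normal
to $K$ at $\Phi_p(\bar z+t_kw)$, we get from~\eqref{eq:taylor} that
\[
0\geq\frac{2}{t_k^2}\inner{\lambda(t_k)}{y^k-\Phi_p(\bar z+t_kw)}
=\inner{\lambda(t_k)}{\eta^k-\xi_w+o(1)}
\longrightarrow\inner{\lambda}{\eta-\xi_w}.
\]
Thus $\sigma(\lambda,T_K^2(y,v))\leq\inner{\lambda}{\xi_w}$,
proving~\eqref{eq:main}. Subtracting~\eqref{eq:main} from
$d^\top\nabla^2_{xx}L(\bar x,\lambda)d$ gives the formula for
$\Theta_\lambda(d)$.
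\end{proof}

The first paragraph of this proof is standard and is also used in~\cite{LF}.
The maximizers found there by computation on the curved and flat parts of the
boundary are adapted in our sense. The map $\lambda\mapsto\lambda[s]$ is the
adjoint of $y\mapsto(y_1-sy_3,e^{-s}y_2,y_3)$, a known automorphism of $\Ke$;
see Hildebrand~\cite[Section~3]{Hildebrand}. Letting the supporting hyperplane
vary is in the spirit of Kawasaki's envelope effect~\cite{Kawasaki}. What we
add is Lemma~\ref{lem:normal} and its use to bound the sigma term without
knowing the set $T_K^2(y,v)$.

Because an adapted direction does not depend on $\lambda$, that set can now be
read off.

\begin{corollary}\label{cor:T2}
Let $y=\Phi_p(z)$ and $v=D\Phi_p(z)w$, where $w$ is adapted to $z$. Then
\[
T_K^2(y,v)=D^2\Phi_p(z)[w,w]+T_K(y).
\]
\end{corollary}

\begin{proof}
Write $\xi\coloneqq D^2\Phi_p(z)[w,w]$. For $\eta\in T_K^2(y,v)$, the
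preceding proof gives $\eta-\xi\in N_K(y)^\circ=T_K(y)$. Conversely, for
$u\in K$, $\alpha\geq0$, and small $t$, convexity gives
\[
K\ni(1-\tfrac12\alpha t^2)\Phi_p(z+tw)+\tfrac12\alpha t^2u
=y+tv+\tfrac12t^2\bigl(\xi+\alpha(u-y)\bigr)+o(t^2).
\]
Hence $\xi+\alpha(u-y)\in T_K^2(y,v)$, and it remains to take the closure.
\end{proof}

This formula covers all six cases quoted from~\cite{Xu} in
\cite[Lemma~6.4]{LF}, as well as products.

\begin{example}[The curved boundary]
Let $p=1$, $z=(a,0,0,r)$ with $a\neq0$, $y=\Phi(z)$, and $\lambda\in N_K(y)$.
Then $h_\lambda$ attains its maximum value $0$ at $r$. For an adapted $w$, the
function $\inner{\lambda}{\Phi(z+tw)}=(a+tw_a)^2h_\lambda(r+tw_r)$ therefore
has second derivative $\lambda_2e^ra^2w_r^2$ at $t=0$. The vector
$v=D\Phi(z)w$ satisfies $v_1-rv_3=a^2w_r$, so
$\sigma(\lambda,T_K^2(y,v))=\lambda_2e^r(v_1-rv_3)^2/y_3$.
This agrees with the value computed in~\cite{LF}.
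\end{example}

\section{Second-order multiplier recovery}\label{sec:recovery}

We turn to the question of when a multiplier of RNLP is normal to the cone.
All conditions in this section separate over the blocks, so we take $p=1$.

\subsection{The slack equation}

Unlike Theorem~\ref{thm:main}, the remaining statements refer to the location
of $y=\Phi(a,b,c,r)$. If $a\neq0$, then
$y_2-y_3e^{y_1/y_3}=a^2e^r(1-e^{-b^2/a^2})+c^2$. Hence $y$ lies on the curved
boundary $F_{\rm curv}$ when $b=c=0$, and in the interior otherwise. If $a=0$,
then $y=(-b^2,c^2,0)$ lies on the flat face
$F_{-\infty}\coloneqq\{y\in\Ke\colon y_3=0\}$, whatever the value of $r$.
This face contains the nonexposed ray $F_{\rm ne}\coloneqq\R_+(0,1,0)$.

Differentiating~\eqref{eq:key} with $s=0$ shows that the slack equation
$D\Phi(z)^\top\mu=0$ is equivalent to
\begin{equation}\label{eq:stat}
a\,h_\mu(r)=a\,h_\mu'(r)=b\mu_1=c\mu_2=0.
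\end{equation}
When it holds, one has $\inner{\mu}{y}=0$, and a second differentiation gives
\begin{equation}\label{eq:hess}
\inner{\mu}{D^2\Phi(z)[w,w]}
=2h_\mu(r)w_a^2-2\mu_1w_b^2+2\mu_2w_c^2+\mu_2e^ra^2w_r^2.
\end{equation}
For $a\neq0$, the first two equations in~\eqref{eq:stat} say that $\mu$ is a
multiple of $(e^r,-1,(1-r)e^r)$. The solution space of~\eqref{eq:stat} is thus
$\{0\}$ in the interior, the line through this vector with $r=y_1/y_3$ on
$F_{\rm curv}$, and $\{\mu\colon y_1\mu_1=y_2\mu_2=0\}$ on $F_{-\infty}$.
It depends only on $y$, and we call it $\mathcal A(y)$. It contains $N_K(y)$,
because $z$ maximizes $\inner{\mu}{\Phi(\cdot)}$ when $\mu\in N_K(y)$.

\subsection{Preimage tests}

\begin{definition}
A vector $\mu\in\mathcal A(y)$ \emph{passes the test} at $z\in\Phi^{-1}(y)$ if
$\inner{\mu}{D^2\Phi(z)[w,w]}\leq0$ for all $w\in\ker D\Phi(z)$.
Let $\kappa_\Phi(y)$ be the least size of a finite set
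$Z\subseteq\Phi^{-1}(y)$ such that every $\mu\in\mathcal A(y)$ passing the
tests on $Z$ lies in $N_K(y)$. If there is no such set, let
$\kappa_\Phi(y)\coloneqq+\infty$.
\end{definition}

The following lemma shows that each test examines exactly one value of $h_\mu$.

\begin{lemma}\label{lem:test}
Let $z=(a,b,c,r)$, $y=\Phi(z)$, and $\mu\in\mathcal A(y)$. Then:
\begin{enumerate}[(i)]
\item $\mu\in N_K(y)$ if and only if $\mu_1\geq0$, $\mu_2\leq0$, and
$h_\mu\leq0$ on $\R$.
\item $\mu$ passes the test at $z$ if and only if $\mu_1\geq0$, $\mu_2\leq0$,
and $h_\mu(r)\leq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\inner{\mu}{y}=0$, part~(i) follows from~\eqref{eq:signs}
and~\eqref{eq:key}. In~(ii), the inequalities suffice by~\eqref{eq:hess}.
Suppose conversely that $\mu$ passes the test. If $a\neq0$, then $h_\mu(r)=0$
by~\eqref{eq:stat}. If $a=0$, then $(1,0,0,0)\in\ker D\Phi(z)$, so
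$h_\mu(r)\leq0$ by~\eqref{eq:hess}. The same reasoning applied to $b$ and $c$
gives $\mu_1\geq0$ and $\mu_2\leq0$.
\end{proof}

For $\mu\in\mathcal A(y)$ and a nonzero boundary point $y$, condition~(i)
becomes
\begin{equation}\label{eq:compat}
\begin{cases}
\mu_2\leq0,&\text{if }y\in F_{\rm curv},\\
\mu_1=\mu_2=0,\ \mu_3\leq0,&\text{if }y_3=0<y_2,\\
\mu_2\leq0,\ \mu_3\leq0,&\text{if }y_2=y_3=0>y_1.
\end{cases}
\end{equation}
In the first case, $\mu_2\leq0$ makes $\mu_1=-\mu_2e^r$ nonnegative and
$h_\mu$ concave with $h_\mu(r)=h_\mu'(r)=0$. In the second, $\mu_2=0$ and
$h_\mu$ is affine. In the third, $\mu_1=0$ and $\sup h_\mu=\mu_3$ when
$\mu_2\leq0$. Together with $\mu=0$ in the interior and $\mu\in K^\circ$ at
the origin, these are the \emph{normal-compatibility} conditions of~\cite{LF}.

\begin{theorem}[Multiplier recovery]\label{thm:recovery}
Let $y\in\Ke$. A vector $\mu\in\mathcal A(y)$ lies in $N_K(y)$ if and only if
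it passes the test at every preimage of $y$. Moreover,
\[
\kappa_\Phi(y)=
\begin{cases}
0,&y\in\operatorname{int}\Ke,\\
1,&y\in F_{\rm curv}\cup\ri F_{-\infty},\\
+\infty,&\text{otherwise},
\end{cases}
\]
and in the second case any single preimage suffices.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:test} throughout. Normal vectors pass every test. In the
interior, $\mathcal A(y)=\{0\}$ and no test is needed. On $F_{\rm curv}$, any
one test gives $\mu_2\leq0$, hence normality by~\eqref{eq:compat}. On
$F_{-\infty}$, every $r\in\R$ occurs in a preimage, so the tests together give
normality. On $\ri F_{-\infty}$, any one of them does, since $\mu_1=\mu_2=0$
makes $h_\mu$ constant.

At a boundary point there is a nonzero $\lambda\in N_K(y)$, and
$-\lambda\in\mathcal A(y)\setminus N_K(y)$ because $K$ has interior points.
Hence $\kappa_\Phi(y)\geq1$ on the boundary. Finally, let $y_3=y_1y_2=0$, and
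take preimages with last coordinates $r_1,\dots,r_m$. Following~\cite{LF}, set
$\mu=(1,0,-\max_jr_j)$ if $y_1=0$, and $\mu=(0,-1,\min_je^{r_j})$ otherwise.
Then $\mu\in\mathcal A(y)$ passes all $m$ tests, but $h_\mu$ takes positive
values. Thus $\kappa_\Phi(y)=+\infty$.
\end{proof}

\section{Comparison of second-order optimality conditions}
\label{sec:conditions}

Let $p$ be arbitrary again, and fix $y\coloneqq g(\bar x)=\Phi_p(\bar z)$. Put
\begin{align*}
\Lambda&\coloneqq\{\lambda\in N_K(y)\colon\nabla_xL(\bar x,\lambda)=0\},\\
C&\coloneqq\{d\colon Dg(\bar x)d\in T_K(y),\ \inner{\nabla f(\bar x)}{d}=0\}.
\end{align*}
These are the KKT multipliers and the critical cone of NECO. A multiplier
$\lambda\in\Lambda$ is \emph{strictly complementary} if
$\lambda\in\ri N_K(y)$, and $\bar x$ is \emph{nondegenerate} if
$\Ima Dg(\bar x)+(T_K(y)\cap-T_K(y))=\R^{3p}$. The KKT multipliers of RNLP are
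the solutions of $\nabla_xL(\bar x,\lambda)=0$ and
$D\Phi_p(\bar z)^\top\lambda=0$. By Section~\ref{sec:recovery}, they include
all of $\Lambda$.

\begin{definition}
The \emph{NECO SONC} (second-order necessary condition) means that
$\Lambda\neq\emptyset$ and
\[
\sup_{\lambda\in\Lambda}
\bigl\{d^\top\nabla^2_{xx}L(\bar x,\lambda)d-\sigma(\lambda,\mathcal T)\bigr\}
\geq0
\]
for all $d\in C$ and all nonempty convex
$\mathcal T\subseteq T_K^2(y,Dg(\bar x)d)$.
The \emph{RNLP SONC} with $\lambda$ means that $\lambda$ is a KKT multiplier
of RNLP and $Q_\lambda(d,w)\geq0$ whenever $w\in\mathcal W(d)$.
The \emph{RNLP SOSC} (second-order sufficient condition) also requires this
inequality to be strict for $(d,w)\neq(0,0)$.
\end{definition}

Before applying Theorem~\ref{thm:main}, we compare the two sets of directions.

\begin{lemma}\label{lem:dir}
Let $\lambda\in\Lambda$. Then $\mathcal S\subseteq C$, with equality if
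$\lambda$ is strictly complementary and no block of $y$ lies in
$F_{\rm ne}\setminus\{0\}$.
\end{lemma}

\begin{proof}
With $v\coloneqq Dg(\bar x)d$, one has $d\in C$ exactly when
$v\in T_K(y)\cap\lambda^\perp$. This holds for $d\in\mathcal S$,
by~\eqref{eq:taylor} and $D\Phi_p(\bar z)^\top\lambda=0$.

For a block outside $F_{\rm ne}\setminus\{0\}$, the normal cone spans
$\mathcal A$. This is trivial in the interior and follows
from~\eqref{eq:compat} at nonzero boundary points. At the origin, $\Ke^\circ$
contains the basis $(0,-1,0)$, $(0,0,-1)$, $(1,-1,0)$. Under the additional
assumptions, $N_K(y)$ therefore spans $\ker D\Phi_p(\bar z)^\top$. If
$d\in C$, the function $\inner{\cdot}{v}$ is nonpositive on $N_K(y)$ and zero
at the relative interior point $\lambda$, so it vanishes on this span. Hence
$v\in\Ima D\Phi_p(\bar z)$, that is, $d\in\mathcal S$.
\end{proof}

The last two proofs follow the outline in~\cite{LF}, with the results above as
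their only input.

\begin{theorem}[Necessary conditions]
For every preimage $\bar z$ of $g(\bar x)$, the following hold.
\begin{enumerate}[(i)]
\item If $\bar x$ is nondegenerate and the NECO SONC holds, then $\Lambda$ has
a single element, and the RNLP SONC holds with it.
\item If the RNLP SONC holds with a strictly complementary $\lambda\in\Lambda$
and no block of $y$ lies in $F_{\rm ne}\setminus\{0\}$, then the NECO SONC
holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The difference of two elements of $\Lambda$ is orthogonal to both summands
in the nondegeneracy condition, so $\Lambda=\{\lambda\}$. If
$w\in\mathcal W(d)$, then $d\in C$ by Lemma~\ref{lem:dir}. The NECO SONC with
$\mathcal T=\{\xi_w\}$ from~\eqref{eq:taylor} gives $Q_\lambda(d,w)\geq0$.

(ii) By Lemma~\ref{lem:dir} and Theorem~\ref{thm:main},
$\Theta_\lambda\geq0$ on $\mathcal S=C$. Replacing $T_K^2$ by a subset, or
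taking the supremum over $\Lambda$, cannot decrease this expression.
\end{proof}

\begin{theorem}[Sufficient conditions]
The RNLP SOSC holds with $\lambda\in\R^{3p}$ if and only if every block of $y$
lies on $F_{\rm curv}$, $\lambda$ is a strictly complementary element of
$\Lambda$, and $\Theta_\lambda>0$ on $C\setminus\{0\}$.
\end{theorem}

\begin{proof}
Either side makes $\lambda$ a KKT multiplier of RNLP, so assume that it is one.
For $d=0$, the RNLP SOSC asks that, in each block, the form~\eqref{eq:hess} be
negative definite on $\ker D\Phi$, where $\mu$ is the corresponding block of
$\lambda$. This fails in the interior, where $\mu=0$ and the $3\times4$ matrix
$D\Phi$ has a nonzero kernel. It fails on $F_{-\infty}$, as $w=(0,0,0,1)$
shows. On $F_{\rm curv}$, the kernel is $\{w\colon w_a=w_r=0\}$, and on it the
form equals $2\mu_2(e^rw_b^2+w_c^2)$. This is negative definite exactly when
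$\mu_2<0$, which by~\eqref{eq:compat} describes the relative interior of the
normal cone.

The requirement for $d=0$ is thus equivalent to the first two conditions of
the theorem. Under these, $\mathcal S=C$ by Lemma~\ref{lem:dir}. For
$d\in C\setminus\{0\}$, the minimum in Theorem~\ref{thm:main} is attained, so
$Q_\lambda(d,\cdot)>0$ on $\mathcal W(d)$ if and only if
$\Theta_\lambda(d)>0$.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

Curvature consistency holds because every velocity in the image of
$D\Phi_p(z)$ is realized by a slack curve along which normal vectors can be
continued. The location of the cone point matters for multiplier recovery and
for the comparison of direction sets, but it plays no role in the identity
itself.

The limit argument in Theorem~\ref{thm:main} uses nothing else about the
exponential cone. For any $C^2$ mapping into a closed convex set, the analogous
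identity holds for a normal vector and a velocity once that vector extends
continuously, as a normal, along one slack line with that velocity. For other
nonsymmetric cones, it would therefore be enough to find a counterpart of
Lemma~\ref{lem:normal}.

\end{document}
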